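\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\allowdisplaybreaks

\begin{document}

\title{Interactive and Statistically Private Information Retrieval with Unknown and Noisy Prefetching:\\ When a Single Database Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $K$ i.i.d.\ messages from $N$ replicated, honest-but-curious databases by a user who holds a noisy copy of every message. The copy is the output of a discrete memoryless channel $P_{Y|X}$ whose law is public and whose realization is hidden from the databases. Schemes may be interactive, upload is not charged, and the decoding error and the total variation leakage must vanish with the message length. In this model, one database can serve an arbitrarily large library at bounded download cost. For uniform binary messages and any channel with mutual information $r>0$, the optimal normalized download cost with $N=1$ lies between $\frac12$ and $8$ times $(1-r)\min\{K,1/r\}$. For general finite alphabets it equals $KH_\infty+O(1)$, where $H_\infty$ is the entropy of a message letter given infinitely many independent channel outputs. It is therefore bounded in $K$ exactly when distinct letters have distinct output distributions. By contrast, the cost is $KH(X|Y)$ if the upload is sublinear, and also, for the binary symmetric channel, if the scheme has one round and perfect privacy. For any $N$, we determine exactly when hiding the cache lowers the download cost. We also show that the low-caching-ratio tradeoff of Wei, Banawan and Ulukus holds to first order for all very noisy channels, with mutual information in place of the caching ratio.
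\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user fetches one of $K$ messages without revealing which. Chor et al.\ \cite{Chor} showed that with one database, information-theoretic privacy forces the user to download the whole library, and they proposed replication as the remedy. Sun and Jafar \cite{SJ} proved that with $N$ non-colluding replicas the least download per desired bit is $1+\frac1N+\cdots+\frac1{N^{K-1}}$. Several rounds and vanishing error do not lower this number \cite{SJmulti}.

Side information is a second remedy. Tandon \cite{Tandon} showed that a cache known to the databases is worth no more than memory-sharing. Wei, Banawan and Ulukus \cite{WBU} let the user hold a fraction $r$ of the bits of every message, at positions that the databases do not know. They obtained a strictly smaller cost, called the difference the \emph{unawareness gain}, and found the optimal tradeoff for small and for large $r$. Related models treat whole messages as side information \cite{Kadhe,CWJ}, partially known caches \cite{WBUpartial}, and coded caches \cite{Seo}.

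These gains rely on the user knowing certain symbols exactly and knowing which symbols they are. A known symbol can be cancelled from a sum, and an unknown one can be requested in its place without the database noticing. A user with a corrupted copy of the library has no such symbols. If every cached bit is wrong with probability $p$, all positions are equally reliable, and the errors accumulate in long sums. Existing results on noisy side information use it to shorten the part of the desired message that remains to be retrieved \cite{Herren,ZC}. In particular, when all messages are observed through the same channel, ZivariFard and Chou \cite{ZC} find the optimal cost $H(X|Y)(1+\frac1N+\cdots+\frac1{N^{K-1}})$ for one-round, perfectly private schemes with queries of sublinear length. This leaves a basic question. Is the unawareness gain a special feature of exact symbols at hidden positions, or does hidden knowledge of any kind provide it?

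We show that hidden noise provides it, if we allow interaction, linear upload, and leakage that vanishes with the message length. The effect is largest with a single database. For uniform binary messages, every channel with $I(X;Y)=r>0$ gives an optimal cost of order $(1-r)\min\{K,1/r\}$. Thus a copy in which $49\%$ of the bits are flipped at random already permits retrieval from one database at a rate independent of the number of messages. For general alphabets we find the exact growth rate of the cost in $K$. For any $N$, we show that the gain is positive unless the cache is equivalent to a deterministic function of the library, and we determine it to first order for very noisy channels. We do not determine the exact optimal cost for general parameters.

Our schemes have two ingredients. The first is a short interactive session that ends with the database holding a noisy version of a message. At the user's secret choice, this version is either the user's own cache or a new, independent one. In the first case the two parties share a string exactly, so nothing accumulates when such strings are added. The second ingredient is a layered arrangement of many sessions. Independent noisy versions identify the desired message at an exponential rate, and this pays for placing later versions in shorter sums.

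The first ingredient is related to oblivious transfer from noisy channels \cite{CK}. The closest work is that of Koyama and Watanabe \cite{KW}, who use reverse reconciliation to obtain the oblivious transfer rate $h(2p(1-p))-h(p)$ on the binary symmetric channel (BSC). Our session also reconciles in the reverse direction, and their rate is the quantity $I_1$ below. Dummy receiver messages appear in \cite{SW25}, the bit-by-bit exchange resembles interactive hashing \cite{NOVY}, and the binning estimates are of the standard type in \cite{YAG}. Our sums over subsets of messages come from \cite{WBU}. Our converse combines the induction of \cite{SJ,WBU} with an auxiliary observation of the kind used by Rao and Prabhakaran \cite{RP}.

\section{System Model}

Let $(X,Y)\sim P_XP_{Y|X}$ take values in finite alphabets $\mathcal X$ and $\mathcal Y$, in which every letter has positive probability. There are $K\geq2$ messages and $N\geq1$ databases. The pairs $(W_k,Z_k)$, $k\in[K]$, are independent, and each consists of $L$ i.i.d.\ copies of $(X,Y)$. Every database stores $W=W_{1:K}$. The user holds the cache $Z=Z_{1:K}$ and private randomness $R$ independent of $(W,Z)$, and wants $W_\theta$. Uniform bits observed through an erasure channel give the i.i.d.\ version of the model in \cite{WBU}.

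A scheme follows a fixed, finite schedule with two kinds of steps. In an upload step, the user sends one database a string determined by $\theta$, $Z$, $R$ and the bits received so far. In a download step, one database sends a bit determined by $W$ and its own exchange with the user so far. Let $T_n^{[k]}$ be the whole exchange with database $n$ when $\theta=k$, and let $T^{[k]}=T_{1:N}^{[k]}$. At the end the user outputs $\hat W_k$. For all $n$, $k$ and $k'$, we require
\begin{align}
\Pr\{\hat W_k\neq W_k\}&\leq\epsilon, \label{rel}\\
d_{\rm TV}\big((W,T_n^{[k]}),\,(W,T_n^{[k']})\big)&\leq\epsilon, \label{priv}
\end{align}
where $d_{\rm TV}$ is the total variation distance between the two laws. Privacy is \emph{perfect} if this distance is zero. A scheme has \emph{one round} if all uploads precede all downloads. As in \cite{WBU}, the databases follow the protocol, there is one retrieval, and only $\theta$ is protected.

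Let $D$ be the number of downloaded bits. The optimal normalized download cost $D^*$ is the infimum of $\limsup D/L$ over sequences of schemes with $L\to\infty$ and $\epsilon\to0$. In this limit $K$, $N$ and $P_{XY}$ are fixed.

Logarithms are in base $2$, and $h$ is the binary entropy function. Let $Y_1,Y_2,\ldots$ be conditionally independent outputs of $P_{Y|X}$ with the same input $X$. We call them \emph{looks} at $X$, and we use the same word for sequences. For $j\geq1$, put
\begin{align}
H_j=H(X|Y_{1:j}),\qquad I_j=H_j-H_{j+1}=H(Y_{j+1}|Y_{1:j})-H(Y|X). \label{HI}
\end{align}
The last form shows that the nonnegative sequence $I_j$ is nonincreasing. Let $H_\infty=\lim_jH_j$ and $r=I(X;Y)$. Finally, put
\begin{align}
\sigma_k=\sum_{j=1}^{k-1}\frac1{N^j},\qquad \omega_k=\sum_{j=0}^{k-2}\frac{k-1-j}{N^j}.
\end{align}
Retrieving a Slepian--Wolf bin index of $W_\theta$ with the scheme of \cite{SJ} costs $\hat D=(1+\sigma_K)H_1$, and this remains private even if the databases know $Z$. We define the unawareness gain as $\Gamma=\hat D-D^*$.

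\section{Main Results and Discussions}

We keep the convention of \cite{WBU} that outer bounds are achievable costs and inner bounds are converses.

\begin{theorem}[Outer bound for one database]\label{thm1}
Let $N=1$ and $J\geq1$. For any nonnegative integers with $s_1+\cdots+s_J\leq K-1$,
\begin{align}
D^*\leq K\sum_{j=1}^J\frac{I_j}{s_j+1}+KH_{J+1}. \label{layer}
\end{align}
Consequently,
\begin{align}
D^*\leq\Big(\sum_{j=1}^J\sqrt{I_j}\Big)^2+KH_{J+1}. \label{sqrt}
\end{align}
\end{theorem}

\begin{theorem}[Outer bound for $N$ databases]\label{thm2}
Let $N\geq1$ and $M=N+N^2+\cdots+N^{K-1}$. Then
\begin{align}
\Gamma\geq\max\Big\{\sigma_K(H_1-H_{N+1}),\ \frac{\omega_K}{M}(H_1-H_{M+1})\Big\}. \label{multi}
\end{align}
\end{theorem}

Both theorems are proved in Section~\ref{sec:ach}. For any fixed excess over these costs, the schemes upload $O(L)$ bits, use $O(L^{2/3})$ rounds, and attain $\epsilon=2^{-\Omega(L^{1/4})}$.

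\begin{theorem}[Inner bound]\label{thm3}
For every $k\in[K]$ and every finite random variable $V$ such that $V-X-Y$ is a Markov chain,
\begin{align}
D^*\geq H(X|Y)+\sigma_kH(X|Y,V)-\omega_kI(X;Y|V). \label{inner}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:conv}. For uniform bits and constant $V$, \eqref{inner} gives the $K$ lines of the inner bound in \cite{WBU}. Those lines therefore hold for every channel and for interactive schemes. Our main conclusions are the next two corollaries.

\begin{corollary}[Large libraries on one database]\label{cor1}
Let $N=1$. The constant $S=\big(\sum_{j\geq1}\sqrt{I_j}\big)^2$, which does not depend on $K$, is finite, and
\begin{align}
KH_\infty+(H_1-H_\infty)\ \leq\ D^*\ \leq\ KH_\infty+S.
\end{align}
In particular, $D^*$ is bounded in $K$ if and only if the rows $P_{Y|X}(\cdot|x)$ are pairwise distinct.
\end{corollary}

\begin{Proof}
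Let $\bar X$ denote the row $P_{Y|X}(\cdot|X)$, which is a function of $X$. Since $X-\bar X-Y_{1:j}$ is a Markov chain, $H_j=H(X|\bar X)+H(\bar X|Y_{1:j})$. Any two distinct rows have Bhattacharyya coefficient less than one. Hence the maximum likelihood estimate of $\bar X$ from $j$ looks has error probability exponentially small in $j$. By Fano's inequality, $H(\bar X|Y_{1:j})$ is exponentially small too. So $H_\infty=H(X|\bar X)$ and $S<\infty$.

The upper bound is \eqref{sqrt} with $J\to\infty$. For the lower bound, take $k=K$ and $V=\bar X$ in \eqref{inner}, so that $I(X;Y|V)=0$ and $H(X|Y,V)=H_\infty$.
\end{Proof}

\begin{corollary}[Binary messages on one database]\label{cor2}
Let $N=1$, let $X$ be a uniform bit, and let $P_{Y|X}$ be any channel with $r>0$. For every $K$,
\begin{align}
\frac12(1-r)\min\Big\{K,\frac1r\Big\}\ \leq\ D^*\ \leq\ (1-r)\min\Big\{K,\frac8r\Big\}.
\end{align}
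\end{corollary}

\begin{Proof}
With constant $V$, \eqref{inner} reads $D^*\geq g(k)$, where $g(k)=k\big(1-\frac{(k+1)r}2\big)$. If $K\leq1/r$, then $g(K)\geq K(1-r)/2$. Otherwise take $k=\lfloor1/r\rfloor$. The function $g$ is concave and equals $\frac{1-r}{2r}$ at both $\frac1r-1$ and $\frac1r$, so $g(k)\geq\frac{1-r}{2r}$.

For the upper bound, we have $D^*\leq\hat D=K(1-r)$ and $H_\infty=0$, so it remains to bound $S$. Let $b=\sum_y\sqrt{P(y|0)P(y|1)}<1$ and $\xi_j=\Pr\{X=1|Y_{1:j}\}$. Then $\mathbb E\,2\sqrt{\xi_j(1-\xi_j)}=b^j$. The standard bounds $4x(1-x)\leq h(x)\leq2\sqrt{x(1-x)}$ and Jensen's inequality give
\begin{align}
H_j\leq b^j,\qquad H_1\geq b^2. \label{bhat}
\end{align}
Thus $H_j\leq H_1b^{j-2}$ for $j\geq2$. With $a=(1+b)/2$, summation by parts yields
\begin{align}
\sum_{j\geq1}I_ja^{1-j}\leq H_1+\sum_{j\geq2}H_j(a^{1-j}-a^{2-j})\leq H_1\Big(1+\frac{1-a}{a-b}\Big)=2H_1.
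\end{align}
By the Cauchy--Schwarz inequality, $S\leq2H_1\sum_{j\geq1}a^{j-1}=4H_1/(1-b)$. Finally, $r=1-H_1\leq1-b^2\leq2(1-b)$, so $S\leq8(1-r)/r$.
\end{Proof}

For any number of databases, we can say exactly when unawareness helps.

\begin{corollary}[Unawareness gain]\label{cor3}
For all $N\geq1$ and $K\geq2$, we have $\Gamma=0$ if and only if any two rows of $P_{Y|X}$ are either equal or have disjoint supports.
\end{corollary}

\begin{Proof}
We have $I_1=I(X;Y_2|Y_1)=0$ exactly when, for every $y$, all inputs that can produce $y$ have the same row. This is the stated condition. If $I_1>0$, Theorem~\ref{thm2} gives $\Gamma\geq\sigma_KI_1>0$. If $I_1=0$, apply \eqref{inner} with $k=K$ and with $V$ an independent look. This gives $D^*\geq H_1+\sigma_KH_2=\hat D$.
\end{Proof}

In the exceptional case, $Y$ carries exactly the information in the function $\bar X$ of $X$, which the databases can compute for themselves.

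The optimal tradeoff in \cite{WBU} for very low caching ratios is $(1-r)(1+\sigma_K)-r\omega_K$, a gain of $\omega_Kr$. To first order, every very noisy channel has the same gain.

\begin{corollary}[Very noisy caches]\label{cor4}
Let $\eta=1-\sum_y\min_xP_{Y|X}(y|x)$, and let $M$ be as in Theorem~\ref{thm2}. Then
\begin{align}
\Big(1-\frac{M+1}{2}\,\eta\Big)\omega_Kr\ \leq\ \Gamma\ \leq\ \omega_Kr.
\end{align}
Hence, for fixed $K$ and $N$, $\Gamma=(1-o(1))\,\omega_Kr$ as $\eta\to0$.
\end{corollary}

\begin{Proof}
The upper bound is \eqref{inner} with constant $V$ and $k=K$. For the lower bound, note that the channel can be realized so that it ignores its input with probability $1-\eta$. Therefore $I(Y_{j+1};Y_{1:j})\leq\eta I(X;Y_{1:j})\leq\eta jr$, and $I_j=r-I(Y_{j+1};Y_{1:j})\geq(1-j\eta)r$. Average over $j=1,\ldots,M$ and use the second term in \eqref{multi}.
\end{Proof}

Our last result shows that none of these gains is available to two standard classes of schemes. Part (a) extends the single-channel, non-colluding case of \cite[Theorem~1]{ZC} to interaction and vanishing leakage.

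\begin{theorem}[Schemes with no gain]\label{thm4}
The optimal normalized download cost equals $\hat D$ in each of the following cases.
\begin{enumerate}
\item[(a)] The schemes upload $o(L)$ bits.
\item[(b)] The schemes have one round and perfect privacy, and the vectors $P_{Y|X}(y|\cdot)$, $y\in\mathcal Y$, are linearly independent.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:conv}. Part (b) applies to the BSC with crossover probability $0<p<\frac12$. With uniform bits and one database, these restricted schemes pay $Kh(p)$, whereas $D^*\leq8h(p)/(1-h(p))$.

\section{Achievability Proof}\label{sec:ach}

By a \emph{random hash} we mean a random function whose values are uniform and pairwise independent, such as a random affine Toeplitz map over $\mathbb F_2$. Its description length is linear in its input and output lengths. The user draws all hashes independently and uploads them.

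We use the Slepian--Wolf theorem \cite{SlW,Cover} in the following form. Consider $\ell$ i.i.d.\ copies of finite random variables $(U_0,U_1,\ldots,U_t)$. For $i\geq1$, hash the $i$th sequence to $\ell\rho_i+o(\ell)$ bits. Suppose that
\begin{align}
\sum_{i\in\mathcal I}\rho_i>H(U_{\mathcal I}\,|\,U_0,U_{[t]\setminus\mathcal I})\quad\text{for all nonempty }\mathcal I\subseteq[t]. \label{sw}
\end{align}
Then all sequences can be recovered from the hash values and the $0$th sequence, with error probability exponentially small in $\ell$. The usual union bound proof needs only pairwise independence. Throughout this section, $\gamma>0$ is an arbitrarily small constant.

\subsection{Motivating Example: $K=3$ Messages, $N=1$ Database}

Suppose the user wants $W_1$. It uploads enough hash bits for the database to reconstruct $Z_2$ from $W_2$, and $Z_3$ from $W_3$. For $W_1$ it uploads dummy bits, chosen so that the database reconstructs a fresh look $Z_1'$. The database then sees one look at each message, with the same joint law whichever message is desired.

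Let $G$ be a hash of rate $I_1+\gamma$. The database returns
\begin{align}
G(Z_1')\oplus G(Z_2)\oplus G(Z_3),
\end{align}
and the user cancels the last two terms exactly. The dummy bits act as a hash of $Z_1'$ of rate $H(Y|X)$. Together with $G(Z_1')$ and $Z_1$, they determine $Z_1'$ by \eqref{HI}. The user now has two looks at $W_1$, so a hash of rate $H_2+\gamma$ of each message finishes the retrieval. The cost approaches $H_1+2H_2$ instead of $3H_1$.

The difficulty lies in producing the dummy bits. Below rate $H(Y|X)$, uniform bits are indistinguishable from a real hash, but the database cannot decode. Above that rate it can decode, but uniform bits would match no plausible look and would expose the user. We cross this threshold using a sublinear amount of feedback from the database.

\subsection{Real and Dummy Sessions}

Let the database hold $\bX$ and the user hold $\bY$, where $(\bX,\bY)$ consists of $\ell$ i.i.d.\ copies of $(X,Y)$. Put
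\begin{align}
m_0=\max\{0,\lfloor\ell H(Y|X)-2\ell^{2/3}\rfloor\},\quad m=\lceil\ell H(Y|X)+2\ell^{2/3}\rceil,\quad\kappa=\lceil\ell^{1/4}\rceil,
\end{align}
and let $\mathcal A(\bx)=\{\by:|-\log P(\by|\bx)-\ell H(Y|X)|\leq\ell^{2/3}\}$. A session is either \emph{real} or \emph{dummy}. The database acts in the same way in both.

\begin{enumerate}
\item \emph{Initialization:} The user uploads a random hash $F:\mathcal Y^\ell\to\{0,1\}^m$. It will next upload bits $B=(B_1,\ldots,B_m)$. In a real session, $B=F(\bY)$.
\item \emph{Unguided bits:} The user uploads $B_{1:m_0}$. In a dummy session these are fair coins.
\item \emph{Guided bits:} For $i=m_0+1,\ldots,m$, the database computes
\begin{align}
q_i=\frac{\sum_{\by}P(\by|\bX)\,\mathbf 1\{F_{1:i-1}(\by)=B_{1:i-1},\,F_i(\by)=1\}}{\sum_{\by}P(\by|\bX)\,\mathbf 1\{F_{1:i-1}(\by)=B_{1:i-1}\}},
\end{align}
with $0/0=0$. It sends a $\kappa$-bit number $\hat q_i\in[0,1)$ with $|\hat q_i-q_i|\leq2^{-\kappa}$. The user then uploads $B_i$. In a dummy session, $B_i$ is a fresh Bernoulli$(\hat q_i)$ bit.
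\item \emph{Reconstruction:} The database sets $\hat\bY$ to the unique $\by\in\mathcal A(\bX)$ with $F(\by)=B$. If there is no unique such sequence, it uses a fixed default.
\end{enumerate}

A session downloads $(m-m_0)\kappa=O(\ell^{11/12})$ bits. Everything the database sends or computes is a function of $(\bX,F,B)$.

\begin{lemma}[Dummy sessions produce fresh looks]\label{lem1}
Run a fixed number of sessions on $(\bX,\bY)$ with independent randomness, at most one of them real. If session $j$ is real, let $\bY^{(j)}=\bY$. If it is dummy, let $\bY^{(j)}$ be a look at $\bX$ that is independent of everything else given $\bX$. Then the laws of
\begin{align}
\big(\bX,\bY,(F^{(j)},B^{(j)},\hat\bY^{(j)})_j\big)\quad\text{and}\quad\big(\bX,\bY,(F^{(j)},F^{(j)}(\bY^{(j)}),\bY^{(j)})_j\big) \label{ideal}
\end{align}
are at total variation distance at most $2^{-\Omega(\ell^{1/4})}$.
\end{lemma}

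\begin{Proof}
By Hoeffding's inequality, $\delta=\Pr\{\bY\notin\mathcal A(\bX)\}\leq2^{-\Omega(\ell^{1/3})}$. Also $|\mathcal A(\bx)|\leq2^{\ell H(Y|X)+\ell^{2/3}}$. A union bound shows that in a real session
\begin{align}
\Pr\{\hat\bY\neq\bY\}\leq\delta+2^{-\ell^{2/3}}. \label{dec}
\end{align}

We next compare the laws of $(\bX,F,B)$ in a real and in a dummy session. Suppose $m_0>0$, and fix $\bx$ and $\beta\in\{0,1\}^{m_0}$. Over the choice of $F$, the sum
\[
\sum_{\by\in\mathcal A(\bx)}P(\by|\bx)\,\mathbf 1\{F_{1:m_0}(\by)=\beta\}
\]
has mean $2^{-m_0}P(\mathcal A(\bx)|\bx)$. By pairwise independence, its variance is at most
\[
2^{-m_0}\sum_{\by\in\mathcal A(\bx)}P(\by|\bx)^2\leq2^{-m_0-\ell H(Y|X)+\ell^{2/3}}.
\]
The $2^{m_0}$ standard deviations add up to at most $2^{-\ell^{2/3}/2}$. Adding the mass outside $\mathcal A(\bx)$ and averaging over $\bx$, the two laws of $(\bX,F,B_{1:m_0})$ are within $\delta+2^{-\ell^{2/3}/2}$. If $m_0=0$, they are equal.

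For $i>m_0$, the law of $B_i$ given $(\bX,F,B_{1:i-1})$ is Bernoulli$(q_i)$ in a real session and Bernoulli$(\hat q_i)$ in a dummy session. Coupling one bit at a time, the two laws of $(\bX,F,B)$ are within
\begin{align}
\delta+2^{-\ell^{2/3}/2}+(m-m_0)2^{-\kappa}. \label{close}
\end{align}

Given $\bX$, each dummy session is independent of $\bY$ and of the other sessions. We may therefore replace the dummy sessions, one at a time, by real sessions run on the fresh looks $\bY^{(j)}$. Each replacement changes the joint law by at most \eqref{close}. We then replace each $\hat\bY^{(j)}$ by $\bY^{(j)}$, which changes it by at most \eqref{dec} per session.
\end{Proof}

We call the second tuple in \eqref{ideal} the \emph{ideal experiment}. Our schemes use a number of independent blocks and sessions that does not grow with $L$. It is thus enough to check decodability and privacy in the ideal experiment.

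\subsection{Achievable Scheme for One Database and Arbitrary $K$}

Fix $s_1,\ldots,s_J$ as in Theorem~\ref{thm1}. We may assume that $(K-1)!$ divides $L$, since the leftover letters of all messages can be downloaded with $O(1)$ bits.

\begin{enumerate}
\item \emph{Splitting:} Divide $W_k$ and $Z_k$ into $(K-1)!$ blocks of length $\ell=L/(K-1)!$, indexed by the orderings $\pi$ of $[K]\setminus\{k\}$. Let $\mathcal S_1(\pi)$ be the set of the first $s_1$ entries of $\pi$, let $\mathcal S_2(\pi)$ be the set of the next $s_2$ entries, and so on.
\item \emph{Sessions:} Run $J$ sessions on every block $(k,\pi)$. Session $j$ is real if $\theta\in\mathcal S_j(\pi)$ and dummy otherwise. The sets $\mathcal S_j(\pi)$ are disjoint, so each block has at most one real session. Blocks of $W_\theta$ have none.
\item \emph{Tags:} The database hashes the sequence reconstructed in session $(k,\pi,j)$ to a \emph{tag} of $\lceil\ell(I_j+\gamma)\rceil$ bits. For a set $\mathcal T\ni k$ of size $s_j+1$, let $U_{k,j,\mathcal T}$ be the concatenation, in a fixed order, of the tags of all sessions $(k,\pi,j)$ with $\mathcal S_j(\pi)=\mathcal T\setminus\{k\}$.
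\item \emph{Sums:} For every $j$ and every $\mathcal T\subseteq[K]$ of size $s_j+1$, the database sends $\bigoplus_{k\in\mathcal T}U_{k,j,\mathcal T}$.
\item \emph{Remainder:} For every block of every message, the database sends a hash of that block of length $\lceil\ell(H_{J+1}+\gamma)\rceil$.
\end{enumerate}

\paragraph{Decodability:} Fix a block $(\theta,\pi)$ and an index $j$, and put $\mathcal T=\mathcal S_j(\pi)\cup\{\theta\}$. For $k\in\mathcal T\setminus\{\theta\}$, the set $\mathcal T\setminus\{k\}$ contains $\theta$. Hence every session that contributes to $U_{k,j,\mathcal T}$ is real, and the user can compute this string from $Z_k$. It cancels these strings from the sum and obtains the tag of session $(\theta,\pi,j)$.

The user now decodes the $J$ fresh looks at this block in order. When it reaches session $j$, it has $j$ looks, counting its cache. The session bits and the tag together form a hash of the next look, of rate
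\[
H(Y|X)+I_j+\gamma>H(Y_{j+1}|Y_{1:j}).
\]
So the next look is recovered by \eqref{sw}. With $J+1$ looks, the hash from step 5 determines the block.

\paragraph{Privacy:} In the ideal experiment, the reconstructed sequences are, given $W$, independent looks at their respective blocks. This holds for every $\theta$, because no block of the cache is used in two sessions. The hashes are independent of $W$ and of these looks. The transcript is a fixed function of $W$, the hashes and the looks, so its joint law with $W$ does not depend on $\theta$.

\paragraph{Normalized download cost:} The sessions download $o(L)$ bits. Each $U_{k,j,\mathcal T}$ contains $(K-1)!/\binom{K-1}{s_j}$ tags. The sums with index $j$ therefore have total length
\begin{align}
\frac{\binom K{s_j+1}}{\binom{K-1}{s_j}}L(I_j+\gamma)+O(1)=\frac{K}{s_j+1}L(I_j+\gamma)+O(1).
\end{align}
Step 5 downloads $KL(H_{J+1}+\gamma)+O(1)$ bits. Letting $\gamma\to0$ proves \eqref{layer}.

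To obtain \eqref{sqrt}, put $\Sigma=\sum_{j\leq J}\sqrt{I_j}$. If $\Sigma=0$, take all $s_j=0$. Otherwise take $s_j=\lceil K\sqrt{I_j}/\Sigma\rceil-1$ when $I_j>0$, and $s_j=0$ when $I_j=0$. Then $\sum_js_j<K$, and $KI_j/(s_j+1)\leq\Sigma\sqrt{I_j}$. Summing over $j$ completes the proof of Theorem~\ref{thm1}.

\subsection{Achievable Scheme for Arbitrary $K$, $N$}

For $N=1$, the two terms in \eqref{multi} follow from \eqref{layer}. Take $J=1$ and $s_1=K-1$ for the first, and $J=K-1$ with all $s_j=1$ for the second. For $N\geq2$, we convert the noisy cache into an uncoded cache at hidden positions.

We use the corner points $s=K-1$ and $s=1$ of \cite[Theorem~1 and Corollary~2]{WBU}. In those schemes each message has $\mu+1$ symbols. The user knows one symbol of each message, at independent uniform positions $c_1,\ldots,c_K$. It recovers the desired message by downloading $d$ symbols, where
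\begin{align}
(\mu,d)=(N,N)\qquad\text{or}\qquad(\mu,d)=\big(M,\ M(1+\sigma_K)-\omega_K\big). \label{corners}
\end{align}
The queries depend only on $\theta$, the positions and private coins, and the query to any one database has a law independent of $\theta$. The answers are XORs, so the symbols may be arbitrary bit strings of a common length. Put $\rho=(H_1-H_{\mu+1})/\mu$.

\begin{enumerate}
\item \emph{Sessions:} The user draws $c_1,\ldots,c_K$. On each whole message $W_k$ it runs $\mu+1$ sessions with database 1, of which only session $c_k$ is real. It forwards every pair $(F,B)$ to the other databases, so that all of them reconstruct the same sequences.
\item \emph{Tags:} Each reconstructed sequence is hashed to a tag of $\lceil L(\rho+\gamma)\rceil$ bits, with the same hashes at all databases. The $\mu+1$ tags of $W_k$ are the symbols of a new message, of which the user knows symbol $c_k$.
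\item \emph{Retrieval:} The user obtains the tags of $W_\theta$ with the chosen scheme in \eqref{corners}. With independent coins, it then uses the scheme of \cite{SJ} to retrieve a hash of $W_\theta$ of rate $H_{\mu+1}+\gamma$.
\end{enumerate}

\paragraph{Decodability:} The user has a hash of rate $H(Y|X)+\rho+\gamma$ of each of the $\mu$ fresh looks at $W_\theta$. The per-letter entropy of any $i$ of them, given the others and the cache, is
\begin{align}
iH(Y|X)+I_{\mu+1-i}+\cdots+I_\mu\leq i\big(H(Y|X)+\rho\big).
\end{align}
The inequality holds because $\rho$ is the average of the nonincreasing numbers $I_1,\ldots,I_\mu$. By \eqref{sw}, the user recovers all the looks, and then $W_\theta$.

\paragraph{Privacy:} In the ideal experiment, the joint law of $W$, the hashes and the looks is the same for all values of $(\theta,c_1,\ldots,c_K)$. These variables are therefore independent of the queries in step 3. The queries to any one database have a law independent of $\theta$, and the rest of its transcript is a function of the variables just listed.

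\paragraph{Normalized download cost:} As $\gamma\to0$, the cost approaches
\[
d\rho+(1+\sigma_K)H_{\mu+1}=\hat D-\big(\mu(1+\sigma_K)-d\big)\rho.
\]
Substituting \eqref{corners} proves Theorem~\ref{thm2}.

\section{Converse Proof}\label{sec:conv}

Consider schemes with $\epsilon\to0$. Generate $\bV$ by passing every letter of $W$ through $P_{V|X}$, independently of $(Z,R)$ given $W$. Put
\begin{align}
u=H(X|Y,V),\qquad v=I(X;Y|V),\qquad C_j=(\bV,W_{j+1:K}),\quad 0\leq j\leq K.
\end{align}
Define $E_j=\sum_nI(W;T_n^{[1]}|C_j)$. We claim that, for every $k$,
\begin{align}
\sum_{n=1}^NI(W;T_n^{[k]}|C_j)=E_j+o(L). \label{switch}
\end{align}
Since $\bV$ is generated from $W$ alone, \eqref{priv} still holds with $\bV$ appended. Couple the laws of $(W,\bV,T_n)$ for $\theta=1$ and $\theta=k$ so that they agree outside an event of probability at most $\epsilon$. Conditioning on the indicator of that event shows that the two values of $H(W|T_n,C_j)$ differ by at most $1+\epsilon KL\log|\mathcal X|$. This proves \eqref{switch}. It is the only place where we use privacy or the Markov condition on $V$.

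Note that $T^{[k]}$ is a function of $(W,Z,R)$, and that $R$ is independent of $(W,Z,\bV)$.

\begin{lemma}[Interference lower bound]\label{lem2}
Let $\Delta_k=E_{k-1}/N-(k-1)Lv$. For all $k\in[K]$,
\begin{align}
H(T^{[k]}|Z,R,C_{k-1})\geq\Delta_k-o(L).
\end{align}
\end{lemma}

\begin{Proof}
For each database $n$,
\begin{align}
I(W;T_n^{[k]}|C_{k-1})&\leq I(W;T^{[k]},Z,R\,|\,C_{k-1})\\
&=I(W;Z|C_{k-1})+H(T^{[k]}|Z,R,C_{k-1}).
\end{align}
Only $k-1$ messages are unknown given $C_{k-1}$, so $I(W;Z|C_{k-1})=(k-1)Lv$. Average over $n$ and apply \eqref{switch}.
\end{Proof}

\begin{lemma}[Induction lemma]\label{lem3}
For all $k\in[K]$, we have $E_k\geq Lu+\Delta_k-o(L)$.
\end{lemma}

\begin{Proof}
Let $\theta=k$, and list the downloaded bits in order as $A_1,\ldots,A_D$. Let $P_t$ be the part of the exchange with the sender of $A_t$ that precedes $A_t$. All uploads are determined by $(Z,R)$ and the earlier downloads, so $P_t$ is a function of $(A_{1:t-1},Z,R)$. Also, $A_t$ is a function of $(W,P_t)$. Hence
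\begin{align}
H(T^{[k]}|Z,R,C_k)&=\sum_tH(A_t|A_{1:t-1},Z,R,C_k)\\
&\leq\sum_tH(A_t|P_t,C_k)=\sum_tI(W;A_t|P_t,C_k)\\
&\leq\sum_nI(W;T_n^{[k]}|C_k)=E_k+o(L).
\end{align}
The last inequality is the chain rule for each database, with the nonnegative upload terms dropped. On the other hand,
\begin{align}
H(T^{[k]}|Z,R,C_k)=I(W_k;T^{[k]}|Z,R,C_k)+H(T^{[k]}|Z,R,C_{k-1}).
\end{align}
The first term is at least $Lu-o(L)$ by \eqref{rel} and Fano's inequality. Lemma~\ref{lem2} bounds the second.
\end{Proof}

We now prove Theorem~\ref{thm3}. We have $\Delta_1=0$, and Lemma~\ref{lem3} gives
\[
\Delta_{k+1}\geq\frac{Lu+\Delta_k}{N}-kLv-o(L).
\]
Since $\sigma_1=\omega_1=0$, $\sigma_{k+1}=(1+\sigma_k)/N$ and $\omega_{k+1}=k+\omega_k/N$, induction yields $\Delta_k\geq L(\sigma_ku-\omega_kv)-o(L)$. Finally,
\begin{align}
D\geq H(T^{[k]}|Z,R)&=I(W_k;T^{[k]}|Z,R)+H(T^{[k]}|Z,R,W_k)\\
&\geq LH_1+H(T^{[k]}|Z,R,C_{k-1})-o(L)\\
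&\geq L(H_1+\sigma_ku-\omega_kv)-o(L),
\end{align}
where we used Fano's inequality and then Lemma~\ref{lem2}. This is \eqref{inner}.

\paragraph{Proof of Theorem~\ref{thm4}:} The cost $\hat D$ is achieved by a fixed Slepian--Wolf code and the scheme of \cite{SJ}, applied to long symbols. This scheme has one round, perfect privacy and constant upload.

For the converse, it suffices to establish \eqref{switch} with $\bV=Z$. The argument above then applies with $u=H_1$, $v=0$ and $k=K$, and gives the lower bound $\hat D$.

(a) Fix $\theta$ and $n$. Given $W$, the transcript $T_n$ is determined by the uploads, so $I(Z;T_n|W)=o(L)$. Marton's inequality \cite{Marton} states that a product law $P$ on $t$ letters and any law $P'$ can be coupled with expected Hamming distance at most $\sqrt{t\,D_{\rm KL}(P'\|P)/2}$, with divergence in nats. Apply it to $P_{Z|W}$ and $P_{Z|W,T_n}$ for each value of $(W,T_n)$, and average using concavity of the square root.

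We obtain a look $Z'$ at $W$ that is independent of $T_n$ given $W$, and that differs from $Z$ in $o(L)$ letters on average. Letterwise Fano bounds give $H(Z|Z')+H(Z'|Z)=o(L)$. Therefore
\[
H(W|T_n,Z,W_{j+1:K})=H(W|T_n,Z',W_{j+1:K})+o(L).
\]
The law of $(W,Z',T_n)$ is obtained from that of $(W,T_n)$ through a fixed channel. As in the proof of \eqref{switch}, the right side depends on $\theta$ only through an $o(L)$ term. This gives \eqref{switch} with $\bV=Z$.

(b) Let $Q_n^{[k]}$ be the upload to database $n$, which is a function of $(Z,R)$. By perfect privacy, for all $w$ and $q$, the sum
\[
\sum_zP(z|w)\Pr\{Q_n^{[k]}=q\,|\,Z=z\}
\]
does not depend on $k$. The matrix $[P(z|w)]$ is a Kronecker power of a matrix with linearly independent columns, so its columns are linearly independent. Hence $\Pr\{Q_n^{[k]}=q\,|\,Z=z\}$ does not depend on $k$. The law of $(W,Z,T_n^{[k]})$ is then the same for all $k$, and \eqref{switch} holds with $\bV=Z$. \hfill$\blacksquare$

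\section{Further Examples}

\subsection{A Copy with One Percent Errors}

Let the messages be uniform bits, observed through a BSC with $p=0.01$. Direct computation gives
\[
H_1\approx0.0808,\qquad H_2\approx0.0213,\qquad H_3\approx0.00242,\qquad H_4\approx0.00065.
\]
Using $I_4\leq H_4$, and $I_j\leq0.2^j$ from \eqref{bhat} for $j\geq5$, we get $\sum_j\sqrt{I_j}<0.485$. With one database, $D^*<0.24$ for every $K$. For $K=10^6$, the restricted schemes of Theorem~\ref{thm4} download more than $80{,}000$ message lengths, while ours downloads less than a quarter of one as $L\to\infty$.

With two databases, Theorem~\ref{thm2} gives $D^*\leq H_1+H_3<0.0833$ for every $K$. Retrieval without privacy costs about $0.0808$, and $\hat D$ tends to about $0.1616$ as $K\to\infty$.

\subsection{A Copy That Misses Part of Each Letter}

Let $X=(X',X'')$ be two independent uniform bits, and let $Y$ be the output of a BSC with input $X'$ and $0<p<\frac12$. Then $H_1=1+h(p)$ and $H_\infty=1$. With one database, Corollary~\ref{cor1} gives $D^*=K+O(1)$, while $\hat D=K(1+h(p))$. To leading order, the unobserved bits cost their full length for every message, and the noisily observed bits cost nothing.

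\section{Gap Analysis}

Corollary~\ref{cor2} determines the single-database cost within a factor of $16$ for uniform binary messages. We now compare the bounds for arbitrary $P_{XY}$.

\begin{lemma}[Gap in the download cost]
Let $N=1$ and $\Phi=\max_{1\leq j\leq K}jH_j$. Then
\begin{align}
\tfrac12\Phi\leq D^*\leq(1+\ln K)^2\,\Phi.
\end{align}
\end{lemma}

\begin{Proof}
Let $j$ attain the maximum. If $j=1$, then $D^*\geq H_1=\Phi$. Otherwise $(j-1)H_{j-1}\leq jH_j$, so $I_{j-1}\leq H_j/(j-1)$. Apply \eqref{inner} with $k=j$ and with $V$ consisting of $j-1$ independent looks. This gives
\[
D^*\geq H_1+(j-1)H_j-\tbinom j2I_{j-1}\geq\tfrac12jH_j.
\]
For the upper bound, use \eqref{sqrt} with $J=K-1$ and the Cauchy--Schwarz inequality:
\begin{align}
D^*\leq\Big(\sum_{j<K}\frac1j\Big)\Big(\sum_{j<K}jI_j\Big)+KH_K\leq(1+\ln K)\sum_{j\leq K}H_j.
\end{align}
Here we used $\sum_{j<K}jI_j+KH_K=\sum_{j\leq K}H_j$. The claim follows from $H_j\leq\Phi/j$.
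\end{Proof}

\begin{lemma}[Gap in the unawareness gain]
If $N=1$, then
\begin{align}
\tfrac K2(H_1-H_K)\leq\Gamma\leq\tfrac{3K}2(H_1-H_K).
\end{align}
If $N\geq2$ and $\Gamma_0=\sigma_K(H_1-H_{N+1})$ is positive, then
\begin{align}
1\leq\frac{\Gamma}{\Gamma_0}\leq\min\Big\{K,\ 3+\log_N\frac{H_1}{H_1-H_{N+1}}\Big\}.
\end{align}
\end{lemma}

\begin{Proof}
The lower bounds are Theorem~\ref{thm2}. For the upper bounds, let $V$ consist of $\mu$ independent looks. Then $H(X|Y,V)=H_{\mu+1}$ and $I(X;Y|V)=I_\mu\leq(H_1-H_{\mu+1})/\mu$. By \eqref{inner},
\begin{align}
\Gamma\leq(\sigma_K-\sigma_k)H_1+\Big(\sigma_k+\frac{\omega_k}{\mu}\Big)(H_1-H_{\mu+1}).
\end{align}
For $N=1$, take $k=K$ and $\mu=K-1$. The coefficient of $H_1-H_K$ is $K-1+K/2$.

For $N\geq2$, take $\mu=N$ and note that $\omega_k/N\leq(k-1)\sigma_k$. The choice $k=K$ gives $\Gamma\leq K\Gamma_0$. For $k<K$, we have $\sigma_K-\sigma_k\leq N^{1-k}\sigma_K$, so $\Gamma\leq k\Gamma_0+N^{1-k}\sigma_KH_1$. Put $k=1+\lceil\log_N(H_1/(H_1-H_{N+1}))\rceil$. If $k<K$, this gives $\Gamma\leq(k+1)\Gamma_0$. If $k\geq K$, the same inequality follows from $\Gamma\leq K\Gamma_0$.
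\end{Proof}

\section{Conclusion}

The unawareness gain does not require the user to know any symbol exactly. With interaction, linear upload and vanishing leakage, it is positive for every memoryless cache that is not equivalent to a deterministic function of the library. With one database, the optimal cost grows in $K$ at the exact rate $H_\infty$, and it is bounded whenever the channel distinguishes all input letters. For uniform binary messages, the mutual information of the cache determines this cost within a constant factor.

The exact value of $D^*$ remains open. For the BSC, Theorem~\ref{thm4} excludes one round and perfect privacy together, and we do not know whether bounded download is possible under just one of these two restrictions. Our schemes also use the cache for a single retrieval, and they rely on the database reporting the numbers $\hat q_i$ honestly. Repeated retrievals and databases that deviate from the protocol are not covered.

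\end{document}
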